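# RATES OF THE ALBERT–GARDNER ESTIMATOR OF A SCALAR PARAMETER AT A POINT OF ZERO INFORMATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the recursive nonlinear regression estimator of Albert and Gardner for a scalar parameter when the first $k-1$ derivatives of the regression function vanish at the true value. The data may be weakly dependent and are assumed to have moments of all orders. For $k\ge3$, almost every path that converges to the true value without landing on it does so at one of two rates, $n^{-1/(3k-2)}$ or $n^{-1/(2k-4)+o(1)}$. Neither is the least squares rate. The fast rate comes with a chi-square limit law, and it becomes impossible when the autocorrelation reaches an explicit, sharp threshold. The probabilities of the two rates are found in the limit of small initial error and gain. For $k=2$ and a small initial gain, almost every path that converges to the true value does so exponentially fast.

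AMS Subject Classification: 62L20, 62J02, 60F15.

Key Words and Phrases: Recursive estimation, singular information, dependent errors, random rate of convergence, Bessel process.

**1. Introduction.** This paper determines how fast the recursive estimator of Albert and Gardner (1967) approaches a parameter value at which the information is zero. One observes

$$Y_n=F(Z_n,\theta)+e_n,\qquad n=1,2,\ldots,\tag{1.1}$$

where $F$ is known and $\theta$ is real. Write $\dot F$ for the derivative with respect to the parameter. Starting from constants $\hat\theta_0$ and $B_0>0$, the estimator is

$$\hat\theta_n=\hat\theta_{n-1}+B_nb_n[Y_n-F(Z_n,\hat\theta_{n-1})],\tag{1.2}$$

$$b_n=\dot F(Z_n,\hat\theta_{n-1}),\qquad B_n^{-1}=A_n=B_0^{-1}+\sum_{j=1}^nb_j^2.\tag{1.3}$$

It is also known as the stochastic Gauss–Newton method, or the extended Kalman filter for a constant state.

Ruppert (n.d.) proved consistency of a version of this estimator for vector parameters, allowing correlated errors and using no projection. His theorem requires the eigenvalues of $nB_n$ to stay away from $0$ and $\infty$, which he obtains from bounds on the information matrix $E\dot F\dot F'$. Cénac, Godichon-Baggioni and Portier (2020) obtain the rate $n^{-1/2}$ for independent data, on the event of convergence, when that matrix is nonsingular at $\theta$.

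We ask what happens when $F(z,\theta+x)-F(z,\theta)$ is of order $x^k$ with $k\ge2$. This occurs at $\theta=0$ in the model $\cos\theta z$, and when a nonnegative coefficient is written as $\theta^2$. Estimators computed from the whole sample then have the natural rate $n^{-1/(2k)}$; see Rotnitzky, Cox, Bottai and Robins (2000). Rates for stochastic approximation at a degenerate root are given by Chen (1998) and Tadić (2009). There the step sizes are prescribed and tend to zero. In (1.3) they are determined by the path, and they need not tend to zero.

The answer is most easily described for $Y_n=\theta^3+e_n$, with $\theta=0$ and Gaussian first-order autoregressive errors having coefficient $\rho$. The least squares estimator is the cube root of the sample mean, so it is of order $n^{-1/6}$. For every $\hat\theta_0\ne0$ and every $B_0$, the recursive estimator is consistent, but it never has that order:

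- If $\rho<1/3$, its order is either $n^{-1/7}$ or $n^{-1/2}$, and each has positive probability.
- If $\rho\ge1/3$, its order is $n^{-1/7}$ with probability one.

Theorems 3.1 to 3.3 give the rates, the threshold, the limit law and the limiting probabilities for every $k\ge3$, under the assumptions of Section 2. Theorem 3.4 treats $k=2$. These assumptions are local, so the general rate statements hold on the event of convergence. Vector parameters are not considered.

A heuristic explains the dichotomy. With independent errors and $A_n$ as the clock, $A_n^{1/k}(\hat\theta_n-\theta)$ resembles a Brownian motion, and its total variance is finite when $k\ge3$. If it misses zero, convergence is slow. If it reaches zero, it takes infinitely many observations to do so, because the clock stops there. The gain then has a positive limit, and the noise itself drives the estimator to $\theta$. Correlation replaces the Brownian motion by a Bessel process, which may be unable to reach zero.

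The closest precedent known to us is Lamberton and Pagès (2008), who found two coexisting rates for the two-armed bandit algorithm with deterministic steps. Attraction to points where the noise vanishes has been studied for constant-step stochastic gradient methods by Ziyin, Li, Simon and Ueda (2022) and by Chen, Kunin, Yamamura and Ganguli (2023). Our proofs use the perturbed test function method (Kushner (1984)), and the treatment of the fast paths follows ideas of Lamperti (1960, 1962).

**2. Notation and assumptions.** The pairs $(Z_n,e_n)$ are adapted to a filtration $(\mathcal F_n)_{n\ge0}$, and $E_n$, $P_n$ denote conditioning on $\mathcal F_n$. Statements about sample paths hold almost surely. For a function $f$ on $[-r_0,r_0]$, $\|f\|$ is the larger of its supremum norm and its Lipschitz constant.

A1. $F(z,\cdot)$ is continuously differentiable. For an integer $k\ge2$, $m=k-1$, and some $r_0\in(0,1]$,
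$$\dot F(z,\theta+x)=x^m\beta(z,x),\qquad |x|\le r_0.$$

NOTATION. Put $\beta_n=\beta(Z_n,\cdot)$, $g_n=\beta_n(0)$ and $\zeta_n=g_ne_n$.

A2. There is an adapted sequence $K_n\ge1$ with $|e_n|\le K_n$ and $\|\beta_n\|\le K_n$. For each integer $q\ge1$ there are constants $c_q\in(0,1)$ and $C_q$ such that
$$EK_0^q\le C_q,\qquad E_nK_{n+1}^q\le(1-c_q)K_n^q+C_q.$$

A3. There are adapted random functions $U_n$, with $\|U_n\|\le K_n$, such that
$$E_n[\beta_{n+1}(x)e_{n+1}+U_{n+1}(x)]=U_n(x),\qquad |x|\le r_0.$$

A4. Let $\xi_n=(g_n^2,\ \zeta_n^2,\ \zeta_n^2+2\zeta_nU_n(0))$. There are a constant vector $\bar\xi=(\gamma,\sigma^2,\tau^2)$ and adapted vectors $V_n$, with $|V_n|\le K_n$, such that
$$E_n[\xi_{n+1}+V_{n+1}]=\bar\xi+V_n.$$

A5. The constants $\gamma$, $\sigma^2$ and $\tau^2$ are positive.

REMARKS. A3 and A4 are Poisson equations expressing weak dependence. Section 4 verifies A2 to A4 for linear process errors with independent or periodic designs. By the Lipschitz bounds, $x$ in A3 may be replaced by an $\mathcal F_n$-measurable variable. The constant $\sigma^2$ is the average variance of the $\zeta_n$, and $\tau^2$ is their long-run variance. If $U_n=0$, as for independent data, then $\tau=\sigma$.

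NOTATION. Define

$$\nu=\tfrac12\Big\{(k-1)\frac{\sigma^2}{\tau^2}-(k-2)\Big\}.\tag{2.1}$$

Thus $\nu=1/2$ for independent data, and $\nu>0$ whenever $k=2$. Put

$$x_n=\hat\theta_n-\theta,\qquad \varepsilon_n=x_n^{m-1}/A_n,\qquad w_n=x_n^{2m}/A_n,\qquad \omega_n=|x_n|+|\varepsilon_n|.$$

Note that $w_n=\varepsilon_n^2A_nx_n^2$, and that $w_n\le|\varepsilon_n|$ when $|x_n|\le1$.

If $x_n=0$, the recursion never moves again. The event $\{x_n\to0\}$ is therefore the disjoint union of

$$\Omega_0=\{x_n=0\text{ for some }n\},\qquad \Omega_s=\{x_n\to0,\ A_\infty=\infty\},$$
$$\Omega_f=\{x_n\to0,\ A_\infty<\infty\}\setminus\Omega_0.$$

Let $\Omega_*=\{\omega_n\to0\}\setminus\Omega_0$. This equals $\Omega_s\cup\Omega_f$ if $k\ge3$, and $\Omega_s$ if $k=2$.

We use the following theorem of Robbins and Siegmund (1971). If $M_n,p_n,q_n$ are nonnegative and adapted, and $E_nM_{n+1}\le M_n+p_n-q_n$, then on $\{\sum p_n<\infty\}$ the sequence $M_n$ has a finite limit and $\sum q_n<\infty$.

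**3. General results.** Throughout this section A1 to A5 are assumed.

LEMMA 3.1. *Let $\alpha>0$. Then $K_n=O(n^\alpha)$ and $\liminf K_n<\infty$. The partial sums of $\zeta_n$, $g_n^2-\gamma$ and $\zeta_n^2-\sigma^2$ are $O(n^{1/2+\alpha})$. Those of $K_n^q-C_q/c_q$ are bounded above by $O(n^{1/2+\alpha})$.*

PROOF. By A2, $\sup_nEK_n^q<\infty$ for every $q$. The Borel–Cantelli and Fatou lemmas give the first two claims. A martingale whose increments are bounded in $L^2$ is $O(n^{1/2+\alpha})$, by the martingale convergence theorem and Kronecker's lemma. By A3 and A4, each of the next three sequences is such an increment plus a telescoping term. Finally, $K_n^q\le(1-c_q)K_{n-1}^q+C_q+d_n$ with $d_n$ such an increment, and we sum this inequality. □

NOTATION. Given real $a,c$, not both zero, let

$$\ell_n=a\log|x_n|+c\log A_n,\qquad h_n=|a|\varepsilon_n^2+w_n.$$

Call a pair of positive functions $(\phi,W)$ on $\mathbb R$ *admissible*, with constant $L$, if $\phi\in C^3$, $\log W$ has Lipschitz constant at most $L$, and

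$$\max(|\phi'|,|\phi''|,|\phi'''|)\le W\le L\phi.$$

Write $W_n=W(\ell_n)$. With derivatives evaluated at $\ell_n$, define a linear form on $\mathbb R^3$ by

$$\Lambda_n(p)=(c-a/k)w_n\phi'p_1-\tfrac12ma\varepsilon_n^2\phi'p_2+\tfrac12\varepsilon_n^2\{a^2\phi''+(m-1)a\phi'\}p_3.$$

Then set

$$\mathcal L_n\phi=\Lambda_n(\bar\xi)=\tfrac12\tau^2\varepsilon_n^2(a^2\phi''-2\nu a\phi')+(c-a/k)\gamma w_n\phi',\tag{3.1}$$

$$\chi_n=a\varepsilon_n\phi'U_n(x_n)+\Lambda_n(V_n),\qquad G_{n+1}=\{|\varepsilon_n|K_{n+1}^4\le1\}.$$

Constants called $C$ may change from line to line. They depend only on $a,c,L$ and the constants in A1 to A5. In particular, they do not depend on $x_0$, $B_0$ or the number $r$ below.

LEMMA 3.2. *Let $(\phi,W)$ be admissible. There are positive constants $C_1$ and $r_1$, with the same dependence as $C$, for which the following holds. Put*

$$\Psi_n=\phi(\ell_n)+\chi_n+C_1\omega_nh_nW_nK_n^{12}.$$

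*If $r\le r_1$, then on $\{x_n\ne0,\ \omega_n\le r\}$:*

(i) $|\Psi_n-\phi(\ell_n)|\le C|\varepsilon_n|W_nK_n^{12}$.

(ii) *On $G_{n+1}$, the ratios $x_{n+1}/x_n$ and $A_{n+1}/A_n$ are within $2\omega_n^{1/2}$ of $1$, and*
$$\Psi_{n+1}\ge(1-Cr^{1/2})\phi(\ell_{n+1})\ge\tfrac12\phi(\ell_{n+1}).$$

(iii) $E_n[\Psi_{n+1};G_{n+1}]\le\Psi_n+D_n$, *where* $D_n=\mathcal L_n\phi+C\omega_nh_nW_n$.

PROOF. Part (i) follows from $h_n\le C|\varepsilon_n|$.

In the rest of the proof the $O$ terms are uniform. Drop the subscript $n$ from $x,\varepsilon,w,\omega,h,W$ and the subscript $n+1$ from $K,e,g,\zeta,U,G$. Let $\beta=\beta_{n+1}(x)$ and $\bar\beta=k\int_0^1t^m\beta_{n+1}(tx)\,dt$. Both are bounded by $K$ and lie within $K|x|$ of $g$. The recursion reads

$$A_{n+1}=A_n(1+w\beta^2),\qquad x_{n+1}=x(1+\Delta),\qquad \Delta=\frac{\varepsilon\beta e-w\beta\bar\beta/k}{1+w\beta^2}.\tag{3.2}$$

On $G$ we have $|\Delta|\le2|\varepsilon|K^2\le2|\varepsilon|^{1/2}$ and $w\beta^2\le|\varepsilon|^{1/2}$. Also $|\chi_{n+1}|\le C|\varepsilon|KW_{n+1}\le Cr^{1/2}\phi(\ell_{n+1})$. This proves (ii).

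Still on $G$, (3.2) gives

$$\Delta=\varepsilon\beta e-wg^2/k+O(w\omega K^4),\qquad \Delta^2=\varepsilon^2\zeta^2+O((\varepsilon^2+w)\omega K^4),$$

and $\log(1+w\beta^2)=wg^2+O(w\omega K^4)$. Hence

$$\ell_{n+1}-\ell_n=a\varepsilon\beta e-\tfrac12a\varepsilon^2\zeta^2+(c-a/k)wg^2+O(\omega hK^6).$$

More crudely, $\ell_{n+1}-\ell_n$ is $O((|a\varepsilon|+w)K^2)$, and it differs from $a\varepsilon\zeta$ by $O((|a\varepsilon|\omega+w)K^4)$.

Write $\doteq$ for equality on $G$ up to $O(\omega hWK^6)$. With derivatives evaluated at $\ell_n$, Taylor's formula yields

$$\phi(\ell_{n+1})-\phi(\ell_n)\doteq a\varepsilon\phi'\beta e+\tfrac12\varepsilon^2\zeta^2(a^2\phi''-a\phi')+(c-a/k)wg^2\phi'.\tag{3.3}$$

Since $\varepsilon_{n+1}=\varepsilon(1+\Delta)^{m-1}/(1+w\beta^2)$, we also have

$$a\varepsilon_{n+1}\phi'(\ell_{n+1})=a\varepsilon\phi'+\varepsilon^2\zeta\{a^2\phi''+(m-1)a\phi'\}+O(\omega hWK^4).$$

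Moreover $U(x_{n+1})=U(x)+O(|x\varepsilon|K^3)$, $U(x_{n+1})=U(0)+O(|x|K)$, and $\Lambda_{n+1}(V_{n+1})\doteq\Lambda_n(V_{n+1})$. Therefore

$$\chi_{n+1}\doteq a\varepsilon\phi'U(x)+\varepsilon^2\zeta U(0)\{a^2\phi''+(m-1)a\phi'\}+\Lambda_n(V_{n+1}).\tag{3.4}$$

Adding (3.3) and (3.4) gives $\phi(\ell_{n+1})+\chi_{n+1}\doteq\phi(\ell_n)+N$, where

$$N=a\varepsilon\phi'\{\beta e+U(x)\}+\Lambda_n(\xi_{n+1}+V_{n+1}).$$

By A3 and A4, $E_nN=\chi_n+\mathcal L_n\phi$. The bound $|N|\le C(|a\varepsilon|+w)WK^4$ holds everywhere. Off $G$ we have $1\le\varepsilon^2K^8$, so there $|N|\le C\omega hWK^{12}$. Put $t_n=\omega_nh_nW_n$. Since $\phi>0$ and $E_nK^{12}\le CK_n^{12}$,

$$E_n[\phi(\ell_{n+1})+\chi_{n+1};G]\le\phi(\ell_n)+\chi_n+\mathcal L_n\phi+Ct_nK_n^{12}.\tag{3.5}$$

By (ii), $t_{n+1}\le(1+Cr^{1/2})t_n$ on $G$. So for fixed $q$ and small $r$, A2 gives

$$E_n[t_{n+1}K^q;G]\le(1-c_q/2)t_nK_n^q+2C_qt_n.\tag{3.6}$$

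Take $q=12$ and add a sufficiently large multiple $C_1$ of (3.6) to (3.5). This proves (iii). □

NOTATION. Fix a starting time $j$ and a small $r$. For $n\ge j$, let $I_n$ be the indicator of the event that $x_j\ne0$, that $\omega_i\le r$ for $j\le i\le n$, and that $G_i$ occurs for $j<i\le n$. Let $I_\infty=\lim I_n$. A product containing a zero indicator is read as zero. By Lemma 3.2, $I_n\Psi_n\ge0$ for $n>j$, and

$$E_n[I_{n+1}\Psi_{n+1}]\le I_nE_n[\Psi_{n+1};G_{n+1}]\le I_n(\Psi_n+D_n).\tag{3.7}$$

LEMMA 3.3. *For each $p>0$ and all small $r$,*

$$E_j\sum_{n\ge j}I_nw_nA_n^{-p}\le CA_j^{-p}K_j^{12}.\tag{3.8}$$

*If $k\ge3$, then for all small $r$,*

$$P_j\big(I_n=1\text{ and }|\varepsilon_n|K_{n+1}^{24}>1\text{ for some }n\ge j\big)\le CrA_j^{-3}K_j^{120}.\tag{3.9}$$

PROOF. Take $(a,c)=(0,-p)$ and $\phi=W=e^\ell$. Then $h_n=w_n$, so $D_n\le-\frac12p\gamma w_nA_n^{-p}$ for small $r$. Summing (3.7) and using Lemma 3.2(i) gives (3.8).

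Inequality (3.6) also holds for $t_n=|\varepsilon_n|^5$, by the same argument. When $m\ge2$ and $I_n=1$, we have $t_n\le r\varepsilon_n^4\le rw_nA_n^{-3}$. Summing (3.6) with $q=120$ and using (3.8),

$$E_j\sum_{n\ge j}I_nt_nK_n^{120}\le CI_jt_jK_j^{120}+CE_j\sum_{n\ge j}I_nt_n\le CrA_j^{-3}K_j^{120}.$$

Markov's inequality gives $P_n(|\varepsilon_n|K_{n+1}^{24}>1)\le Ct_nK_n^{120}$, and (3.9) follows. □

LEMMA 3.4. *On $\Omega_*$, $|\varepsilon_n|K_{n+1}^{24}\le1$ for all large $n$.*

PROOF. Suppose $k\ge3$. Let $\mathcal E$ be the part of $\Omega_*$ on which the inequality fails infinitely often. Let $\mathcal E_j$ be the part of $\mathcal E$ on which $\omega_n\le r$ for all $n\ge j$. On $\mathcal E_j$, $I_n=1$ at the first failure $n\ge j$. So (3.9) gives $P_j(\mathcal E_j)\le CrB_0^3K_j^{120}$. Since $\mathcal E_j\uparrow\mathcal E$, Lévy's zero-one law gives $P_j(\mathcal E_j)\to1$ on $\mathcal E$. But $\liminf K_j<\infty$ and $r$ is arbitrarily small, so $P(\mathcal E)=0$.

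Now suppose $k=2$, so that $\varepsilon_n=B_n$. On $\{x_n\to0\}$, for large $n$, the recursion has the form

$$x_n=x_{n-1}(1+B_n\pi_n),\qquad \pi_n=\beta_n(x_{n-1})e_n+O(|b_n|K_n)=\zeta_n+o(K_n^2).\tag{3.10}$$

Also $x_n-x_{n-1}=O(|b_n|K_n)$. Define $d_n=\beta_n(x_{n-1})e_n+U_n(x_{n-1})-U_{n-1}(x_{n-1})$ if $|x_{n-1}|\le r_0$, and $d_n=0$ otherwise. These are martingale increments bounded in $L^2$, and

$$\pi_n=d_n+U_{n-1}(x_{n-1})-U_n(x_n)+O(|b_n|K_n^2).$$

Since $\sum_{i\le n}|b_i|\le(nA_n)^{1/2}$, the partial sums of $\pi_n$ are $O(n^{1/2+\alpha}A_n^{1/2})$ for every $\alpha>0$.

For all real $t$,

$$\log|1+t|\le t-\tfrac12t^2+|t|^3.\tag{3.11}$$

This follows from Taylor's formula if $t>-1$, and from $\log|1+t|\le|t|-2$ if $t\le-1$. On $\Omega_*$ we have $B_n\downarrow0$, so

$$\log|x_n/x_{n-1}|\le B_n\pi_n-\tfrac12B_n^2\zeta_n^2+o(B_n^2K_n^6).$$

Sum by parts, using the monotonicity of $B_n$ and Lemma 3.1. Since $\sum_{i\le n}B_i^2\ge nA_n^{-2}$, we obtain

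$$\log|x_n|\le O(n^{1/2+\alpha}A_n^{1/2})-\tfrac14\sigma^2nA_n^{-2}.$$

Suppose $A_n\le n^{1/10}$ for some sufficiently large $n$. Then $|x_n|\le e^{-\sqrt n}$, so $A_{n+1}-A_n\le n^{-2}$ and $A_{n+1}\le(n+1)^{1/10}$. By induction $A_\infty<\infty$, which is false on $\Omega_*$. Hence $\varepsilon_n<n^{-1/10}$ eventually, and Lemma 3.1 completes the proof. □

REMARK. Lemmas 3.2 and 3.4 have three consequences on $\Omega_*$, which we use without further comment. For each $r$, $I_\infty=1$ when $j$ is large enough. The ratios $x_{n+1}/x_n$ and $A_{n+1}/A_n$ tend to $1$. Finally, $\Psi_n=\phi(\ell_n)(1+O(\omega_n^{1/2}))$.

NOTATION. Put

$$X_n=\log(|x_n|A_n^{1/k}),\qquad S_n=\sum_{i<n}\varepsilon_i^2,\qquad T_n=\sum_{i<n}w_i,\qquad R_n=\sum_{i<n}\omega_i^{1/2}w_i.$$

LEMMA 3.5. *On $\Omega_*$:*

(i) $R_n=o(T_n)+O(1)$ *and* $\log A_n=\gamma T_n+O(1+R_n)$.

(ii) $|X_n+\nu\tau^2S_n|\le\eta S_n+O(1+R_n)$ *for each* $\eta>0$.

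(iii) *If $S_\infty+R_\infty<\infty$, then $X_n$ has a finite limit.*

(iv) $\sum w_nA_n^{-p}<\infty$ *for each* $p>0$.

PROOF. Part (iv) follows from (3.8), and the first half of (i) from $\omega_n\to0$.

Take $\phi=W=e^\ell$. Then $\mathcal L_n\phi=\lambda_n\phi(\ell_n)$, where

$$\lambda_n=\tfrac12\tau^2a(a-2\nu)\varepsilon_n^2+(c-a/k)\gamma w_n.$$

For $n>j$ let $\lambda_n'=I_nD_n/\Psi_n$, so that $|\lambda_n'|\le1/2$ for small $r$. By (3.7), $I_n\Psi_n/\prod_{j<i<n}(1+\lambda_i')$ is a nonnegative supermartingale. On $\Omega_*\cap\{I_\infty=1\}$ we have $\log(1+\lambda_n')=\lambda_n+O(\omega_n^{1/2}h_n)$. Thus, on $\Omega_*$,

$$\ell_n-\sum_{i<n}\{\lambda_i+O(\omega_i^{1/2}h_i)\}\quad\text{converges in }[-\infty,\infty).$$

The choices $(a,c)=(0,\pm1)$ complete (i). The choices $a=\pm\eta/\tau^2$, $c=a/k$, give (ii) and (iii). □

THEOREM 3.1. *Let $k\ge3$.*

(i) *On $\Omega_s$, $A_n|x_n|^k$ converges to a random variable $\Xi\in(0,\infty)$, and*
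$$n|\hat\theta_n-\theta|^{3k-2}\to\frac{k\,\Xi}{(3k-2)\gamma}.$$

(ii) *If $\tau^2/\sigma^2\ge(k-1)/(k-2)$, that is, if $\nu\le0$, then $P(\Omega_f)=0$.*

(iii) *If $\nu>0$, then on $\Omega_f$,*
$$\frac{\log|\hat\theta_n-\theta|}{\log n}\to-\frac1{2k-4}.$$

PROOF. (i) We first show that $A_nx_n^2\to\infty$. Take $(a,c)=(2,1)$ and put

$$\kappa=\frac{(k-2)\gamma}{2k\tau^2},\qquad y=\kappa e^\ell,\qquad y_n=\kappa A_nx_n^2.\tag{3.12}$$

Primes still denote derivatives in $\ell$, and (3.1) becomes

$$\mathcal L_n\phi=2\tau^2\varepsilon_n^2\{\phi''+(y_n-\nu)\phi'\}.\tag{3.13}$$

Let $\nu_+=\max(\nu,0)$ and $\eta=1/(2+2\nu_+)$, and define

$$\phi_*=y^{\eta\nu_+}(1+y)^{-1/2}\le1,\qquad W_*=C\,\frac{\nu_++y}{1+y}\,\phi_*.$$

Then $\psi=\phi_*'/\phi_*$ equals $\eta(\nu_+-y)/(1+y)$, and $\psi'=-y/\{2(1+y)^2\}$. It follows that $(\phi_*,W_*)$ is admissible for large $C$. Since $(y-\nu)\psi\le(y-\nu_+)\psi$ and $\eta\le1/2$,

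$$\psi'+\psi^2+(y-\nu)\psi\le-\frac{y}{2(1+y)^2}-\frac{\eta(y-\nu_+)^2}{2(1+y)}\le-\frac{\nu_++y}{C}.$$

As $h_n=\varepsilon_n^2(2+y_n/\kappa)$, for small $r$ we have

$$D_n\le-h_nW_*(\ell_n)/C.\tag{3.14}$$

By (3.7) and the Robbins–Siegmund theorem, on $\Omega_*$ the sequence $\phi_*(\ell_n)$ converges and $\sum h_nW_*(\ell_n)<\infty$.

The ratio $h_nW_*(\ell_n)/w_n$ is comparable to $(\nu_++y_n)\phi_*(\ell_n)/y_n$. It is therefore bounded away from zero if $y_n$ is bounded. On $\Omega_s$, Lemma 3.5(i) gives $T_\infty=\infty$, so $y_n$ is unbounded. Hence $\phi_*(\ell_n)\to0$, and $y_n$ eventually avoids each compact subset of $(0,\infty)$. Since $y_{n+1}/y_n\to1$, it follows that $y_n\to\infty$.

Now $\varepsilon_n^2=\kappa w_n/y_n$, so $S_n=o(T_n)$. Lemma 3.5(i) and (ii) give $|x_n|=A_n^{-1/k+o(1)}$, and so $y_n=A_n^{1-2/k+o(1)}$. Thus $\varepsilon_n^2+\omega_n^{1/2}w_n=O(w_nA_n^{-p})$ for some $p>0$. By Lemma 3.5(iv) and (iii), $A_n|x_n|^k\to\Xi\in(0,\infty)$.

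Let $d=1+2m/k=(3k-2)/k$. Then

$$A_n^d-A_{n-1}^d=(1+o(1))\,d\,A_{n-1}^{2m/k}x_{n-1}^{2m}\beta_n(x_{n-1})^2=d\,\Xi^{d-1}g_n^2+o(K_n^2).$$

By Lemma 3.1, $A_n^d/n\to d\,\Xi^{d-1}\gamma$. Since $|x_n|^{3k-2}\sim\Xi^dA_n^{-d}$, (i) follows.

(ii) Take $(a,c)=(-1,0)$ and $W$ constant. Let $\phi\ge1$ be smooth, with bounded derivatives, and equal to $\ell^{1/2}$ for $\ell\ge2$. If $I_n=1$, then $\omega_n\le(1+B_0)e^{-\ell_n}$ and $\ell_n\ge\log(1/r)$. So for $\nu\le0$, and $r$ small depending on $B_0$,

$$D_n\le-\tfrac18\tau^2\varepsilon_n^2\ell_n^{-3/2}+C\omega_n\varepsilon_n^2+Cw_n\le Cw_n.$$

On $\Omega_f$ we have $\sum w_n<\infty$ by Lemma 3.5(iv). The Robbins–Siegmund theorem then shows that $\phi(\ell_n)$ is bounded there. This contradicts $x_n\to0$, so $P(\Omega_f)=0$.

(iii) On $\Omega_f$, $R_\infty<\infty$ and $X_n\to-\infty$. By Lemma 3.5(ii), $S_n\to\infty$ and $\log|x_n|\sim-\nu\tau^2S_n$. Hence $\log\varepsilon_n^{-2}\sim\lambda S_n$, where $\lambda=(2k-4)\nu\tau^2$. Now

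$$n=\sum_{i<n}\varepsilon_i^{-2}(S_{i+1}-S_i),$$

and the increments of $S_i$ tend to zero. Comparison with $\int_0^{S_n}e^{(\lambda\pm\eta)s}ds$, for arbitrarily small $\eta$, gives $\log n\sim\lambda S_n$. □

THEOREM 3.2. *Let $k\ge3$ and $\nu>0$, and put*

$$\delta=2+\frac{2\nu}{k-2}=1+\frac{(k-1)\sigma^2}{(k-2)\tau^2}.$$

*Conditionally on any event $\mathcal E\subset\Omega_f$ of positive probability,*

$$\frac{A_n^2}{(k-2)^2\tau^2\,n\,|\hat\theta_n-\theta|^{2k-4}}$$

*converges in distribution to the chi-square law with $\delta$ degrees of freedom.*

PROOF. Take $(a,c)=(4-2k,2)$, so that $e^{\ell_n}=\varepsilon_n^{-2}$. Put $Q=e^\ell/\{(k-2)\tau\}^2$, and let $Q_n$ be its value at $\ell_n$, with $Q_n=\infty$ if $x_n=0$. The variable in the theorem is $Q_n/n$.

Fix $\lambda>0$, on which constants may now depend. The function

$$f(s,z)=(1+2\lambda s)^{-\delta/2}\exp\{-\lambda z/(1+2\lambda s)\}$$

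satisfies $f_s=2zf_{zz}+\delta f_z$. Fix a sign and an integer $M>j$. For $j\le n\le M$ let

$$\phi_n(\ell)=2\pm f(1-n/M,\ Q/M),\qquad W=C\min(1,Q/M).$$

These pairs are admissible, with a constant independent of $n$ and $M$. By (3.1), with uniform $O$ terms,

$$\mathcal L_n\phi_{n+1}=Q_n^{-1}\{2\phi_{n+1}''+(\delta-2)\phi_{n+1}'\}+O(w_n)=\pm M^{-1}f_s\Big(1-\frac{n+1}M,\frac{Q_n}M\Big)+O(w_n).$$

Since $f_{ss}$ is bounded,

$$(\phi_{n+1}-\phi_n)(\ell_n)+\mathcal L_n\phi_{n+1}=O(M^{-2}+w_n).$$

If $I_n=1$, then $\omega_nh_nW_n\le C(r/M+w_n)$. The term $\chi_n$ is linear in $\phi$, and the first two derivatives of $\phi_{n+1}-\phi_n$ are $O(1/M)$. So replacing $\phi_n$ by $\phi_{n+1}$ changes $\chi_n$ by at most $C|\varepsilon_n|K_n/M$. This is at most $Cr^{1/2}/M$ when $n>j$ and $I_n=1$.

Let $\Psi_n$ now be formed from $\phi_n$, and let $\tilde I_n=I_n1\{w_j+\cdots+w_n\le r\}$. Applying Lemma 3.2 with $\phi_{n+1}$ at step $n$ and summing, we get

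$$E_j[\tilde I_M\Psi_M]\le\tilde I_j\Psi_j+Cr^{1/2}+CK_j/M.$$

On $\{\tilde I_M=1\}$ we have $\Psi_M\ge2\pm e^{-\lambda Q_M/M}-Cr^{1/2}$. On $\{\tilde I_j=1\}$ we have $\Psi_j\to2\pm(1+2\lambda)^{-\delta/2}$ as $M\to\infty$. Put $J_M=e^{-\lambda Q_M/M}-(1+2\lambda)^{-\delta/2}$. Using both signs,

$$\limsup_{M\to\infty}|E_jJ_M|\le Cr^{1/2}+3P_j(\tilde I_\infty=0).$$

Since $|J_M|\le1$, approximating $1_{\mathcal E}$ by $P_j(\mathcal E)$ gives

$$\limsup_{M\to\infty}|E[J_M;\mathcal E]|\le Cr^{1/2}+4E|1_{\mathcal E}-P_j(\mathcal E)|+3P(\mathcal E,\ \tilde I_\infty=0).$$

On $\Omega_f$ we have $\sum w_n<\infty$, so $\tilde I_\infty=1$ for all large $j$. Let $j\to\infty$ and then $r\to0$. The conditional Laplace transform of $Q_M/M$ tends to $(1+2\lambda)^{-\delta/2}$. □

THEOREM 3.3. *Let $k\ge3$, and let $(x_0,B_0)\to(0,0)$ with $x_0\ne0$. Then $P(\Omega_s\cup\Omega_f)\to1$. If $\nu>0$, then also*

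$$P(\Omega_s)-H_\nu(\kappa x_0^2/B_0)\to0,$$

*where $H_\nu$ is the gamma distribution function with shape $\nu$ and scale $1$, and $\kappa$ is given by (3.12). The convergence is uniform over models satisfying A1 to A5 with the same constants.*

PROOF. Take $j=0$ and fix a small $r$. We may suppose that $A_0\ge1$ and $\omega_0\le r$. We first show that $P(I_\infty=0)\to0$. By (3.9), the probability that $I_n$ drops to zero through the failure of some $G_n$ is at most $CB_0^3$.

To treat exits from $\{\omega_n\le r\}$, take $(a,c)=(2,1/k)$ and $\phi=W=A_0^{-1/k}e^\ell$. Thus $\phi(\ell_n)=x_n^2(A_n/A_0)^{1/k}$. Since $c-a/k<0$,

$$D_n\le C\varepsilon_n^2\phi(\ell_n)=CA_0^{-1/k}w_nA_n^{1/k-1}.$$

So $E\sum I_nD_n^+\le CB_0$ by (3.8). Summing the second inequality in (3.7) gives

$$E\sum_{n\ge0}(I_n1_{G_{n+1}}-I_{n+1})\Psi_{n+1}\le C(x_0^2+B_0).$$

If the difference of indicators equals $1$, then $r<\omega_{n+1}\le2|x_{n+1}|$, so $\Psi_{n+1}\ge r^2/8$. Such an exit therefore has probability at most $C(x_0^2+B_0)/r^2$. This proves that $P(I_\infty=0)\to0$.

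On $\{I_\infty=1\}$, the Robbins–Siegmund theorem shows that $x_n^2A_n^{1/k}$ is bounded, and (3.8) shows that $x_n^{2m}/A_n^2\to0$. The first fact gives $x_n\to0$ if $A_\infty=\infty$, and the second does so if $A_\infty<\infty$. Hence $\{I_\infty=1\}\subset\Omega_s\cup\Omega_f$, which proves the first assertion.

Now let $\nu>0$ and $(a,c)=(2,1)$. By (3.7) and (3.14), $E\sum I_nh_nW_*(\ell_n)\le C$. Take $\phi=2\pm H_\nu(y)$. Its derivative in $\ell$ is a multiple of $y^\nu e^{-y}$, so $\mathcal L_n\phi=0$ by (3.13). It is admissible with a multiple of $W_*$. Thus (3.7) gives

$$E[I_n\Psi_n]\le2\pm H_\nu(y_0)+Cr.$$

We have $y_n\to\infty$ on $\Omega_s$ and $y_n\to0$ on $\Omega_f$. By Lemma 3.2(ii) and Fatou's lemma,

$$|P(\Omega_s)-H_\nu(y_0)|\le Cr^{1/2}+3P(I_\infty=0).$$

Let $(x_0,B_0)\to(0,0)$ and then $r\to0$. □

REMARKS. When $\nu>0$, both rates therefore have positive probability if, for instance, $B_0=x_0^2$ is small. So the threshold in Theorem 3.1(ii) is sharp.

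The two rates also affect the usual interval $\hat\theta_n\pm zB_n^{1/2}$. For $k\ge3$ and every $z>0$, it eventually always contains $\theta$ on $\Omega_f$ and eventually always misses $\theta$ on $\Omega_s$.

THEOREM 3.4. *Let $k=2$. Then $P(\Omega_s)=0$. Let $\mu$ be a constant with $\limsup n^{-1}\sum_{i\le n}|\zeta_i|^3\le\mu$; one exists by Lemma 3.1. On $\{\hat\theta_n\to\theta\}$ we have $B_\infty>0$ and*

$$\limsup_{n\to\infty}\frac1n\log|\hat\theta_n-\theta|\le-B_\infty^2\big(\tfrac12\sigma^2-\mu B_\infty\big).$$

*In particular, convergence on this event is exponentially fast if $B_0<\sigma^2/(2\mu)$.*

PROOF. Here $\nu>0$. On $\Omega_s$, Lemma 3.5(ii) gives

$$\log(A_nx_n^2)=2X_n\le-\nu\tau^2S_n+O(1+R_n).\tag{3.15}$$

By Lemma 3.5(i), $R_n=o(\log A_n)$. Hence $\omega_n\le A_n^{-1/3}$ eventually, and $R_\infty<\infty$ by Lemma 3.5(iv). Returning to (3.15),

$$w_n=\varepsilon_n^2A_nx_n^2=O\big((S_{n+1}-S_n)e^{-\nu\tau^2S_n}\big).$$

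The increments of $S_n$ are bounded, so the right side is summable. Then $A_\infty<\infty$ by Lemma 3.5(i), a contradiction. Thus $P(\Omega_s)=0$.

On $\Omega_f$, (3.10) gives $B_n\pi_n=B_\infty\zeta_n+o(K_n^2)$. The stated bound follows by summing (3.11) and using Lemma 3.1. On $\Omega_0$ it is trivial. □

**4. Application to regression with correlated errors.** We now verify the assumptions for a standard class of data, and then treat power models from arbitrary starting values.

B1. $e_n=\sum_{j\ge0}\psi_ju_{n-j}$, where $|\psi_j|\le C\lambda^j$ for some $\lambda\in(0,1)$. The $u_n$ are iid, with mean zero and moments of all orders.

B2. The $Z_n$ are either iid and independent of the $u_n$, or nonrandom and periodic. A1 holds, and $\sup_z\|\beta(z,\cdot)\|<\infty$.

LEMMA 4.1. *B1 and B2 imply A2, A3 and A4.*

PROOF. Let $\mathcal F_n$ be generated by the $Z_i$ and $u_i$ with $i\le n$, and put $M_n=1+\sum_{j\ge0}\lambda^j|u_{n-j}|$. Then $M_{n+1}\le\lambda M_n+1+|u_{n+1}|$. By convexity, for $q\ge1$,

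$$M_{n+1}^q\le\lambda M_n^q+(1-\lambda)^{1-q}(1+|u_{n+1}|)^q.$$

So A2 holds with $K_n$ a large multiple of $M_n^2$. Since $|E_ne_{n+j}|\le C\lambda^jM_n$, A3 holds with

$$U_n(x)=\sum_{j\ge1}E[\beta_{n+j}(x)]\,E_ne_{n+j}.$$

Both $e_n$ and $U_n(0)$ are linear forms in the $u_{n-i}$, with coefficients that are $O(\lambda^i)$ and periodic or constant in $n$. Splitting these forms into past and future innovations gives $|E_n\xi_{n+j}-E\xi_{n+j}|\le C\lambda^jM_n^2$ for $j\ge1$. Let $\bar\xi$ be the average of $E\xi_n$ over a period. Then A4 holds with

$$V_n=\sum_{j\ge1}(E_n\xi_{n+j}-E\xi_{n+j})-\sum_{i=1}^n(E\xi_i-\bar\xi).\qquad\square$$

THEOREM 4.1. *Let $Y_n=\theta^k+e_n$, with $k\ge3$ and $\theta=0$. Suppose $e_n=\rho e_{n-1}+u_n$ is a nondegenerate stationary Gaussian autoregression with mean zero and $|\rho|<1$. For every $\hat\theta_0\ne0$ and every $B_0>0$,*

$$P(\Omega_s\cup\Omega_f)=1,\qquad P(\Omega_s)>0,$$

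*and $P(\Omega_f)>0$ if and only if $\rho<1/(2k-3)$.*

PROOF. Here $g_n=k$ and $U_n=k\rho e_n/(1-\rho)$. The components of $V_n$ are multiples of $e_n^2-Ee_1^2$, and we may take $K_n=C(1+e_n^2)$. We find $\tau^2/\sigma^2=(1+\rho)/(1-\rho)$, so $\nu>0$ exactly when $\rho<1/(2k-3)$. The triple $(x_n,A_n,e_n)$ is a Markov chain, and Theorem 3.3 applies uniformly to starting states with $|e_0|\le1$.

With $a_n=b_n/A_n$ and $t_n=b_n^2/A_n$, the recursion is

$$x_n=(1-t_n/k)x_{n-1}+a_ne_n.\tag{4.1}$$

If $x_{n-1}\ne0$, then $x_n$ is a nonconstant affine function of $e_n$. Hence $P(\Omega_0)=0$.

Next we show that $x_n\to0$. Suppose first that $A_\infty<\infty$. Then $b_n\to0$, so $x_n\to0$.

Suppose next that $A_\infty=\infty$ and that $x_n\to0$ along a subsequence on which $|e_n|\le1$. By Theorem 3.3, $P_n(\Omega_*)\to1$ along this subsequence. By Lévy's zero-one law, $\Omega_*$ occurs.

In the remaining case, $|x_n|$ is bounded away from zero at all large times with $|e_n|\le1$. These times have positive density, so $\liminf A_n/n>0$. From (4.1), $|x_n|\le|x_{n-1}|$ when $|x_{n-1}|^k\ge|e_n|$, and otherwise $|x_n|\le|e_n|^{1/k}+B_0^{1/2}|e_n|$. So $x_n=O(n^\alpha)$ for every $\alpha>0$. It follows that $x_n-x_{n-1}$ and $a_n$ are $O(n^{\alpha-1})$, and that $a_{n+1}-a_n=O(n^{\alpha-2})$, for every $\alpha>0$. By Lemma 3.1 and summation by parts, $\sum a_ne_n$ converges. With $s_n=\sum_{i>n}a_ie_i$,

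$$x_n+s_n=(1-t_n/k)(x_{n-1}+s_{n-1})+(t_n/k)s_{n-1}.$$

Here $s_n\to0$, and $\sum t_n=\infty$ because $A_n\to\infty$. Hence $x_n\to0$, so this case has probability zero.

It remains to prove the statements on positivity. Choose $e_1$ so that $|x_1|$, and hence $A_2$, is very large. Choose $e_2$ so that $x_2=A_2^{-1/2}$, and take $e_3=0$. The vector $(e_1,e_2,e_3)$ has a positive density. By continuity, for any $M$ the event

$$\{A_3>M,\quad \tfrac12<A_3x_3^2<2,\quad |e_3|<1\}$$

has positive probability. Take $M$ large, and apply Theorem 3.3 at time $3$ together with Theorem 3.1(ii). □

EXAMPLE (independent standard normal errors). Let $\theta=0$ and $\hat\theta_0\ne0$.

For $Y_n=\theta^3+e_n$, the sequence $n^{1/7}|\hat\theta_n|$ has a finite positive limit on $\Omega_s$. Conditionally on the complementary event, $A_n^2/(9n\hat\theta_n^2)$ is asymptotically $\chi_3^2$. As $(\hat\theta_0,B_0)\to(0,0)$,

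$$P(\Omega_s)=P\{\chi_1^2\le\hat\theta_0^2/(3B_0)\}+o(1).$$

For $Y_n=\theta^2+e_n$, (4.1) with $k=2$ gives $E_{n-1}x_n^2\le(1-t_n/2)x_{n-1}^2+a_n^2$. Also $\sum a_n^2\le\sum(B_{n-1}-B_n)\le B_0$. So $x_n^2$ converges and $\sum t_nx_{n-1}^2<\infty$. A nonzero limit would make $t_n\sim1/n$, which is impossible, so $x_n\to0$. Theorem 3.4 applies with $\sigma^2=4$ and $\mu=16(2/\pi)^{1/2}$. If $B_0\le0.15$, then $\hat\theta_n\to0$ exponentially fast with probability one. □

**REFERENCES**

ALBERT, A.E. and GARDNER, L.A., JR. (1967). *Stochastic Approximation and Nonlinear Regression*. M.I.T. Press, Cambridge, Mass.

CÉNAC, P., GODICHON-BAGGIONI, A. and PORTIER, B. (2020). An efficient averaged stochastic Gauss-Newton algorithm for estimating parameters of non linear regressions models. arXiv:2006.12920.

CHEN, F., KUNIN, D., YAMAMURA, A. and GANGULI, S. (2023). Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. *Adv. Neural Inf. Process. Syst.* 36. arXiv:2306.04251.

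CHEN, H.-F. (1998). Convergence rate of stochastic approximation algorithms in the degenerate case. *SIAM J. Control Optim.* 36 100-114.

KUSHNER, H.J. (1984). *Approximation and Weak Convergence Methods for Random Processes*. M.I.T. Press, Cambridge, Mass.

LAMBERTON, D. and PAGÈS, G. (2008). How fast is the bandit? *Stoch. Anal. Appl.* 26 603-623. arXiv:math/0510351.

LAMPERTI, J. (1960). Criteria for the recurrence or transience of stochastic process. I. *J. Math. Anal. Appl.* 1 314-330.

LAMPERTI, J. (1962). A new class of probability limit theorems. *J. Math. Mech.* 11 749-772.

ROBBINS, H. and SIEGMUND, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics* (J.S. Rustagi, ed.) 233-257. Academic Press, New York.

ROTNITZKY, A., COX, D.R., BOTTAI, M. and ROBINS, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli* 6 243-284.

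RUPPERT, D. (n.d.). Convergence of recursive estimators with applications to nonlinear regression. Technical report, University of North Carolina.

TADIĆ, V.B. (2009). Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. arXiv:0907.1020.

ZIYIN, L., LI, B., SIMON, J.B. and UEDA, M. (2022). SGD can converge to local maxima. *International Conference on Learning Representations*.
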